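# THE OPENNESS CONDITION FOR COERCIVE GENERALIZED QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Quasi-variational inequalities go back to the work of Bensoussan and Lions [2] on impulse control. They describe equilibria whose feasible set depends on the unknown. In the generalized problem (GQVI) one is given a convex subset $X$ of a real Hausdorff locally convex space $E$ and multifunctions $S:X\to 2^X$ and $T:X\to 2^{E^*}$. A point $\hat y$ is a *solution* if $\hat y\in S(\hat y)$ and some $\hat z\in T(\hat y)$ satisfies $\langle \hat z,\hat y-x\rangle\le 0$ for all $x\in S(\hat y)$.

Shih and Tan [16] proved an existence theorem for compact $X$, and Kum [12, Theorem 2] extended it to paracompact $X$. In Kum's theorem $S$ is upper hemicontinuous with closed convex values, and $T$ is upper semicontinuous with compact convex values for the strong topology. There are two further hypotheses. The first is coercivity: there are a compact set $K\subset X$ and a compact convex set $L\subset X$ such that each $y\in X\setminus K$ has a *test point* $x_y\in S(y)$, lying on a ray from $y$ through $L$, with $\inf_{z\in T(y)}\langle z,y-x_y\rangle>0$. The second is that
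$$\Sigma=\Big\{y\in X \;\Big|\; \sup_{x\in S(y)}\inf_{z\in T(y)}\langle z,y-x\rangle>0\Big\}$$
be open. This is usually verified by assuming that $S$ is lower semicontinuous, as in Kim [9] and [12, Theorem 3].

Other work treats different coercivity conditions [5, 7, 17], pseudomonotone operators [4, 8], discontinuous operators [6], and constraints that are not upper semicontinuous [3]. As far as we know, all these results keep either a condition of the same kind as the openness of $\Sigma$ or a form of lower semicontinuity of $S$.

We prove that Kum's theorem needs neither when the closure of $X$ is not locally compact and the test points satisfy a boundedness condition. That condition holds, for example, if $S$ is bounded on bounded sets or if the test points lie in $L$. The conclusion also becomes stronger: there is a solution in $L$ for which the inequality holds on all of $X$. On bounded sets that are not relatively compact, and on closed generating cones with empty interior in Banach spaces, the openness of $\Sigma$ can be deleted with no hypothesis put in its place. For an arbitrary convex set we replace it by a weaker condition. Throughout, $X$ need not be paracompact and the coercivity inequality need not be strict, so Theorem 3 contains [12, Theorem 2].

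In the second part we show that these results are sharp. Under the same boundedness condition, and for a closed convex set $X$ with more than one point, the openness of $\Sigma$ can be deleted if and only if $X$ is not locally compact. Examples show that neither the boundedness condition nor the strong topology can be given up in general. In particular, our results do not contain those for the wider classes of operators in [4, 6, 8].

We take from [12, 16] the device of adding separating functionals to $T$ by a partition of unity. We combine it with a deformation in the spirit of Minty's lemma [13], and with the principle that compact sets are negligible in convex sets that are not locally compact (compare Klee [10]). Non-strict coercivity for ordinary variational inequalities appears in Moré [14]. For the removal of paracompactness from related theorems, see Park [15].

## 2. Preliminaries

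Throughout, $E$ is a real Hausdorff locally convex space, $E^*$ carries the strong topology, and $X\subset E$ is nonempty and convex. We write $2^X$ for the family of nonempty subsets of $X$. The families $cc(X)$ and $kc(X)$ consist of the nonempty convex subsets of $X$ that are, respectively, closed in $E$ and compact. For $A\subset E$, $y\in E$ and $g\in E^*$, put
$$I_A(y)=y+\bigcup_{r>0}r(A-y),\qquad m_A(g)=\inf_{x\in A}\langle g,x\rangle .$$
A multifunction $R:X\to 2^E$ is *upper hemicontinuous* if $y\mapsto\sup_{x\in R(y)}\langle f,x\rangle$ is upper semicontinuous for every $f\in E^*$.

We use the following elementary facts.

(2.1) If $B\subset E$ is nonempty and bounded, then the pairing is continuous on $E^*\times B$ and $m_B$ is continuous on $E^*$.

(2.2) Let $T$ be upper semicontinuous with compact values. If $y_\alpha\to y$ and $z_\alpha\in T(y_\alpha)$, then a subnet of $(z_\alpha)$ converges to a point of $T(y)$. In particular, the graph of $T$ over a compact set is compact.

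(2.3) Let $R$ be upper hemicontinuous, $y_\alpha\to y$ in $X$, $g_\alpha\to g$ in $E^*$ and $x_\alpha\in R(y_\alpha)$. If $\{y_\alpha\}$ and $\{x_\alpha\}$ are bounded, then
$$\limsup_\alpha\,\langle g_\alpha,y_\alpha-x_\alpha\rangle\le\sup_{x\in R(y)}\langle g,y-x\rangle .$$
Indeed, $\langle g_\alpha-g,y_\alpha-x_\alpha\rangle\to0$, and we may apply the definition with $f=-g$.

(2.4) An upper hemicontinuous multifunction with bounded values maps compact sets to weakly bounded, hence bounded, sets.

Given $S:X\to cc(X)$ and $T:X\to kc(E^*)$, we define $\Sigma$ as in the introduction and put
$$\Sigma_0=\Big\{y\in X \;\Big|\; \sup_{x\in S(y)}\inf_{z\in T(y)}\langle z,y-x\rangle\ge0\Big\}\supset\Sigma .$$
Kneser's minimax theorem [11] allows the supremum and the infimum to be interchanged, and the infimum is then attained. Hence every fixed point of $S$ outside $\Sigma$ is a solution. For $A\subset X$, put
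$$D(A)=\{y\in A\mid \text{some } z\in T(y) \text{ satisfies } \langle z,y-x\rangle\le0 \text{ for all } x\in X\}.$$
If $T$ is upper semicontinuous and $A$ is compact, then $D(A)$ is compact by (2.1) and (2.2).

Let points $x_y\in X$ be given for $y$ in some subset of $X$. We call them *dominated* if $x_y\in R(y)$ for some upper hemicontinuous $R:X\to2^X$ that maps precompact sets to bounded sets. This is the boundedness condition of the introduction. It holds in each of the following cases:

(a) all the $x_y$ lie in one bounded set;

(b) $x_y\in co(L\cup\{y\})$ for a fixed compact convex set $L\subset X$;

(c) $x_y\in S(y)$, where $S$ is upper hemicontinuous and maps precompact sets to bounded sets.

If $X$ is closed and $E$ is quasi-complete, then by (2.4) case (c) covers every upper hemicontinuous $S$ with bounded values.

Finally, we call $N\subset X$ *avoidable* if for every compact $Y\subset X$ there is a net $(t_\alpha,v_\alpha)$ in $(0,1)\times X$ such that $t_\alpha\to0$, $t_\alpha v_\alpha\to0$, the set $\{t_\alpha v_\alpha\}$ is precompact, and
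$$h_\alpha(y):=(1-t_\alpha)y+t_\alpha v_\alpha\notin N\qquad\text{for all } y\in Y \text{ and all }\alpha .$$
The maps $h_\alpha$ then converge to the identity uniformly on $Y$, and $\bigcup_\alpha h_\alpha(Y)$ is a precompact subset of $X$. Avoidability is unaffected by translating $X$ and $N$.

## 3. A generalization of the existence theorem of Kum

The only existence result we use is the following compact case, which is also [12, Corollary 2].

**THEOREM 1** (Kim [9]). *Let $Y\subset E$ be nonempty, compact and convex, let $Q:Y\to kc(Y)$ be continuous, and let $G:Y\to kc(E^*)$ be upper semicontinuous. Then there are $u\in Y$ and $g\in G(u)$ with $u\in Q(u)$ and $\langle g,u\rangle=m_{Q(u)}(g)$.*

Our first lemma builds the constraint into the operator.

**LEMMA 1.** *Let $S:X\to cc(X)$ be upper hemicontinuous and $T:X\to kc(E^*)$ upper semicontinuous. Let $C\subset X$ be a compact set containing no fixed point of $S$. Then there are a continuous $\beta:X\to[0,1]$ and an upper semicontinuous $G:X\to kc(E^*)$ such that $\beta=1$ on $C$, $G(y)=T(y)$ whenever $\beta(y)=0$, and*
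$$\langle g,y-x\rangle\ge(1-\beta(y))\inf_{z\in T(y)}\langle z,y-x\rangle+\beta(y)\tag{3.1}$$
*for all $y\in X$, $g\in G(y)$ and $x\in S(y)$.*

*Proof.* For each $c\in C$, separation and scaling give $p_c\in E^*$ such that the open set
$$U_c=\Big\{y\in X\;\Big|\;\langle p_c,y\rangle-\sup_{x\in S(y)}\langle p_c,x\rangle>1\Big\}$$
contains $c$. Since $X$ is completely regular, there is a continuous $\psi_c:X\to[0,\infty)$ that vanishes outside $U_c$ and has $\psi_c(c)>1$. Choose a finite set $F\subset C$ such that $\psi=\sum_{c\in F}\psi_c>1$ on $C$. Put
$$\beta_c=\frac{\psi_c}{\max(1,\psi)},\qquad \beta=\sum_{c\in F}\beta_c,\qquad G(y)=(1-\beta(y))T(y)+\sum_{c\in F}\beta_c(y)p_c .$$
If $\beta_c(y)>0$, then $\langle p_c,y-x\rangle>1$ for all $x\in S(y)$. This gives (3.1), and the other assertions are clear. ∎

The second lemma lets us work with a non-strict inequality. For $\Gamma\subset X\times E^*$ and $A\subset X$, write $\Gamma_A=\Gamma\cap(A\times E^*)$.

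**LEMMA 2.** *Let $L\subset K$ be nonempty compact subsets of $X$, with $L$ convex. Let $\Gamma\subset X\times E^*$ satisfy the following conditions:*

(1) *$\Gamma_A$ is compact for every compact $A\subset X$;*

(2) *$\langle g,y\rangle\ge m_L(g)$ whenever $(y,g)\in\Gamma$ and $y\notin K$;*

(3) *for every compact convex $Y$ with $L\subset Y\subset X$ and every continuous $\theta:Y\to[0,1]$, there is $(u,g)\in\Gamma_Y$ such that*
$$u\in(1-\theta(u))L+\theta(u)Y,\qquad \langle g,u\rangle=(1-\theta(u))\,m_L(g)+\theta(u)\,m_Y(g).\tag{3.2}$$

*Then some $(y,g)\in\Gamma_K$ satisfies $\langle g,y-x\rangle\le0$ for all $x\in X$.*

*Proof.* Let $Y$ range over the compact convex sets $co(L\cup F)$ with $F\subset X$ finite. The sets
$$Z_Y=\{(y,g)\in\Gamma_K\mid\langle g,y\rangle\le m_Y(g)\}$$
are compact and directed downwards, and any common point has the required property. It therefore suffices to show that each $Z_Y$ is nonempty.

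Suppose that $Z_Y=\emptyset$. Then the compact set
$$A=\{y\in Y\mid \langle g,y\rangle\le m_Y(g)\text{ for some } g \text{ with }(y,g)\in\Gamma\}$$
is disjoint from $K$. Choose a continuous $\theta:Y\to[0,1]$ with $\theta=1$ on $K\cap Y$ and $\theta=0$ on $A$, and take $(u,g)$ as in (3).

If $u\in K$, then $\theta(u)=1$ and (3.2) gives $u\in A$, which is impossible. Thus $u\notin K$. In particular $u\notin L$, so $\theta(u)>0$. Now (2) and (3.2) give $m_Y(g)\ge m_L(g)$, and equality holds because $L\subset Y$. Hence $\langle g,u\rangle=m_Y(g)$. This puts $u$ in $A$, so $\theta(u)=0$, a contradiction. ∎

The multifunction $Q(y)=(1-\theta(y))L+\theta(y)Y$ is continuous from $Y$ into $kc(Y)$. Hence, by Theorem 1, (3.2) has a solution in the graph of any upper semicontinuous multifunction from $Y$ into $kc(E^*)$.

We can now prove the basic result. It assumes nothing about $\Sigma$, and it requires test points only near $L$.

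**THEOREM 2.** *Let $S:X\to cc(X)$ be upper hemicontinuous and $T:X\to kc(E^*)$ upper semicontinuous. Let $L\in kc(X)$, let $W$ be a neighborhood of $L$ in $X$, and let $N\subset X$ be avoidable. Suppose that there are dominated points $x_y\in S(y)\cap I_L(y)$, for $y\in W\setminus N$, with*
$$\inf_{z\in T(y)}\langle z,y-x_y\rangle\ge0 .$$
*Then there are $\hat y\in L$ and $\hat z\in T(\hat y)$ such that*
$$\hat y\in S(\hat y)\qquad\text{and}\qquad\langle\hat z,\hat y-x\rangle\le0\quad\text{for all }x\in X.\tag{3.3}$$

*Proof.* Since $L$ is compact, we may assume that $W=X\cap(L+U)$, where $U$ is an open convex neighborhood of $0$. Then $W$ is convex and open in $X$. Let $R$ be a multifunction that dominates the points $x_y$.

Suppose that the conclusion fails, that is, $D(L)$ contains no fixed point of $S$. Take $\beta$ and $G$ from Lemma 1 with $C=D(L)$. Let $\Gamma$ be the set of all $(y,g)\in W\times E^*$ such that
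$$g\in G(y),\qquad \langle g,y\rangle\ge m_L(g),\qquad \sup_{x\in R(y)}\langle g,y-x\rangle\ge\beta(y).\tag{3.4}$$
We shall apply Lemma 2 with $W$ in place of $X$ and with $K=L$. Its condition (2) is part of (3.4).

*Step 1. If $(y_\alpha,g_\alpha)\in\Gamma$ converges to $(y,g)\in W\times E^*$ and $\{y_\alpha\}$ is precompact, then $(y,g)\in\Gamma$.*

The first two conditions in (3.4) pass to the limit by (2.2) and (2.1). For the third, fix $\varepsilon>0$ and choose $x_\alpha\in R(y_\alpha)$ with
$$\langle g_\alpha,y_\alpha-x_\alpha\rangle>\beta(y_\alpha)-\varepsilon .$$
The set $\{x_\alpha\}$ is bounded, so (2.3) gives $\sup_{x\in R(y)}\langle g,y-x\rangle\ge\beta(y)-\varepsilon$. This proves the claim. Together with (2.2), it gives condition (1) of Lemma 2.

*Step 2. Condition (3) of Lemma 2 holds.*

First let $y\in W\setminus N$ and $g\in G(y)$. Write $x_y=y+r(l-y)$ with $r>0$ and $l\in L$. By (3.1),
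$$r\langle g,y-l\rangle=\langle g,y-x_y\rangle\ge\beta(y)\ge0 .\tag{3.5}$$
Since $x_y\in R(y)$, it follows that $(y,g)\in\Gamma$.

Now let $Y$ be compact and convex with $L\subset Y\subset W$, and let $\theta:Y\to[0,1]$ be continuous. Take maps $h_\alpha:Y\to X\setminus N$ from the definition of avoidability. They converge uniformly to the identity, so after passing to a tail we have $h_\alpha(Y)\subset W\setminus N$. Theorem 1, applied to $G\circ h_\alpha$, gives pairs $(u_\alpha,g_\alpha)$ satisfying (3.2), where
$$u_\alpha\in Y,\qquad g_\alpha\in G(y_\alpha),\qquad y_\alpha:=h_\alpha(u_\alpha).$$
By the preceding paragraph, $(y_\alpha,g_\alpha)\in\Gamma$.

Pass to a subnet along which $u_\alpha\to u\in Y$. Then $y_\alpha\to u$, and by (2.2) we may also assume that $g_\alpha\to g$. Since $\{y_\alpha\}$ is precompact, Step 1 gives $(u,g)\in\Gamma$. The inclusion in (3.2) passes to the limit because $L$ and $Y$ are compact, and the equality does so by (2.1).

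*Step 3. Conclusion.*

Lemma 2 gives $(y,g)\in\Gamma$ with $y\in L$ and $\langle g,y-x\rangle\le0$ for all $x\in W$. The same inequality holds for all $x\in X$, since $y+t(x-y)\in W$ for small $t>0$. As $R(y)\subset X$, the last condition in (3.4) forces $\beta(y)=0$. Thus $g\in T(y)$, and so $y\in D(L)$. But $\beta=1$ on $D(L)$, a contradiction. ∎

To apply Theorem 2 in Kum's setting, we need to know when compact sets are avoidable.

**LEMMA 3.** *If the closure $\overline X$ is not locally compact, then every compact $K\subset X$ is avoidable. If, in addition, $E$ is a Fréchet space and $X$ is closed, then every $\sigma$-compact subset of $X$ is avoidable.*

*Proof.* We first show that no nonempty relatively open subset of $X$ lies in a compact subset of $E$. Otherwise, after a translation, $0\in X$ and $X\cap U\subset A$, where $U$ is an open neighborhood of $0$ and $A$ is compact. Then $\overline X\cap U\subset A$, and convexity gives $\overline X\cap\lambda U\subset\lambda A$ for all $\lambda\ge1$. This makes $\overline X$ locally compact, contrary to hypothesis.

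Now assume that $0\in X$, and let $Y\subset X$ be compact. The map $y\mapsto(1-t)y+tv$ sends $Y$ outside $K$ exactly when $tv\notin K-(1-t)Y$. Below, $n$ runs through the integers $n\ge2$.

*Case 1: $X\cap U$ is bounded for some neighborhood $U$ of $0$.* By the first paragraph, there is $v_n\in X\cap U$ outside the compact set $n(K-(1-1/n)Y)$. Since $v_n/n\to0$, the sequence $(1/n,v_n)$ has the required properties.

*Case 2: $X\cap U$ is unbounded for every neighborhood $U$ of $0$.* Let $B$ be the closed absolutely convex hull of $K\cup Y$. It is precompact, and $K-(1-t)Y\subset2B$. If some $v\in X$ lies outside the linear span of $B$, use the sequence $(1/n,v)$.

Otherwise the Minkowski functional $\rho$ of $B$ is finite on $X$ and unbounded on every $X\cap U$. For each $n$ and each convex neighborhood $U$ of $0$, scaling towards $0$ gives $v_{n,U}\in X\cap U$ with $\rho(v_{n,U})=3n$. Then
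$$v_{n,U}/n\in U\cap(3B\setminus2B),$$
so the net $(1/n,v_{n,U})$ has the required properties.

For the last assertion, let $N\subset X$ be $\sigma$-compact. The linear span of $N\cup Y$ is $\sigma$-compact. By the first paragraph and Baire's theorem, it omits some $v\in X$. Use the sequence $(1/n,v)$. ∎

**THEOREM 3.** *Let $S:X\to cc(X)$ be upper hemicontinuous and $T:X\to kc(E^*)$ upper semicontinuous. Let $K\subset X$ be compact and $L\in kc(X)$. Suppose that*
$$\text{each } y\in X\setminus K \text{ has a point } x_y\in S(y)\cap I_L(y)\text{ with }\inf_{z\in T(y)}\langle z,y-x_y\rangle\ge0 .\tag{3.6}$$

(1) *If $\overline X$ is not locally compact and the points $x_y$ are dominated, then (3.3) holds for some $\hat y\in L$ and $\hat z\in T(\hat y)$.*

(2) *For arbitrary $X$ and arbitrary test points, the GQVI has a solution in $K\cup L$ provided that every fixed point of $S$ in $\Sigma$ is an interior point of $\Sigma_0$ relative to $X$. In particular, this is so if $\Sigma$ is open.*

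*Proof.* Part (1) follows from Lemma 3 and Theorem 2 with $N=K$ and $W=X$.

For (2), replace $K$ by $K\cup L$, which preserves (3.6), and suppose that $K$ contains no solution. By (3.6), the open set $X\setminus K$ lies in $\Sigma_0$. Hence
$$C=D(K)\cup(X\setminus\operatorname{int}_X\Sigma_0)$$
is a compact subset of $K$. A fixed point of $S$ in $K$ is not a solution, so it lies outside $D(K)$ and in $\Sigma$. By hypothesis it then lies in $\operatorname{int}_X\Sigma_0$. Thus $C$ contains no fixed point of $S$.

Take $\beta$ and $G$ from Lemma 1, and let $\Gamma$ be the graph of $G$. Conditions (1), (2) and (3) of Lemma 2 follow from (2.2), the computation (3.5), and Theorem 1, respectively. We obtain $y\in K$ and $g\in G(y)$ with $\langle g,y-x\rangle\le0$ for all $x\in X$.

By (3.1), $\beta(y)\ne1$. Hence $y\notin C$, and in particular $y\in\Sigma_0$. Taking the supremum over $x\in S(y)$ in (3.1) now gives $\beta(y)=0$. Therefore $g\in T(y)$ and $y\in D(K)\subset C$, a contradiction. ∎

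In the next three corollaries, $S$, $T$, $K$ and $L$ are as in Theorem 3 and satisfy (3.6). Nothing further is assumed about $\Sigma$ or the test points.

**COROLLARY 1.** *If $X$ is bounded and not relatively compact, then (3.3) holds for some $\hat y\in L$ and $\hat z\in T(\hat y)$.*

*Proof.* The test points lie in the bounded set $X$. A homothety with center in $\overline X$ shrinks $\overline X$ into any given neighborhood of that center in $\overline X$. So $\overline X$ would be compact if it were locally compact. Apply Theorem 3(1). ∎

**COROLLARY 2.** *Let $X$ be the positive cone of an ordered Banach space $E$. If $X$ is closed, $X-X=E$, and $X$ has empty interior, then (3.3) holds for some $\hat y\in L$ and $\hat z\in T(\hat y)$.*

*Proof.* Put
$$N=\{y\in X\mid y\le2k\text{ for some }k\in K\cup L\}\supset K .$$
Let $y\in X\setminus N$ and write $x_y=y+r(l-y)$ with $r>0$ and $l\in L$. If $r\ge2$, then $2l-y$ lies on the segment $[y,x_y]\subset X$, contrary to $y\notin N$. Hence $x_y$ belongs to
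$$R(y)=X\cap\big(y+[0,2](L-y)\big).$$
This multifunction is upper semicontinuous, has nonempty compact values, and is bounded on bounded sets. By Theorem 2, it remains to show that $N$ is avoidable.

By the Krein–Šmulian theorem on closed generating cones (see [1]), there is $c>0$ such that each $x\in E$ satisfies $x\le v$ for some $v\in X$ with $\|v\|\le c\|x\|$. Suppose that $\{v\in X\mid\|v\|\le c\}\subset nN$ for some $n$. Let $e$ be the sum of the points of a finite $\frac12$-net in $2n(K\cup L)$. Then each $x$ with $\|x\|\le1$ satisfies $x\le e+x_1$ for some $x_1$ with $\|x_1\|\le\frac12$. Iteration gives $x\le2e+x_j$ with $\|x_j\|\le2^{-j}$, and hence $x\le2e$. Thus $2e$ is an interior point of $X$, a contradiction.

For each $n\ge2$ we can therefore choose $v_n\in X\setminus nN$ with $\|v_n\|\le c$. For every $y\in X$ we have $(1-1/n)y+v_n/n\ge v_n/n$, so this point is not in $N$. The sequence $(1/n,v_n)$ shows that $N$ is avoidable. ∎

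**COROLLARY 3.** *If $S$ has bounded values and $S|_K$ is lower semicontinuous, then the GQVI has a solution in $K\cup L$.*

*Proof.* By Theorem 3(2), it suffices to show that no $y\in\Sigma$ is the limit of a net $(y_\alpha)$ in $X\setminus\Sigma_0$. Such a net and its limit would lie in $K$. Choose $x\in S(y)$ with $\inf_{z\in T(y)}\langle z,y-x\rangle>0$. Along a subnet there are $x_\alpha\in S(y_\alpha)$ with $x_\alpha\to x$, and $z_\alpha\in T(y_\alpha)$ with $\langle z_\alpha,y_\alpha-x_\alpha\rangle<0$ and $z_\alpha\to z\in T(y)$. The set $S(K)$ is bounded by (2.4). Hence (2.1) gives $\langle z,y-x\rangle\le0$, a contradiction. ∎

**REMARK.** 1. Theorem 3(2) contains [12, Theorem 2]. Corollary 3 contains [12, Theorem 3], without its assumptions that $X$ be bounded and paracompact and that $T(X)$ be relatively compact. By Corollary 1, the lower semicontinuity of $S$ in that theorem is superfluous unless $X$ is relatively compact.

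2. Corollary 2 applies to the positive cones of $c_0$, $\ell^p$ and $L^p[0,1]$ for $1\le p<\infty$.

3. The hypotheses of Corollary 1 do not force $\Sigma$ to be open, even with strict inequality in (3.6). Let $B$ be the closed unit ball of $\ell^2$, and take $X=[0,1]\times B$, $K=L=[0,1]\times\{0\}$ and $T(a,b)=(1,b)$. Put $S(a,b)=\{(a,0)\}$ for $a\ne\frac12$ and $S(\frac12,b)=[0,\frac12]\times\{0\}$. The test points are $(a,0)$, and $\Sigma=(X\setminus K)\cup\{(\frac12,0)\}$ is not open.

4. Conclusion (3.3) also shows that coercivity outside a compact set is a strong requirement under the hypotheses of Theorem 3(1). It forces some fixed point of $S$ to solve the ordinary variational inequality on $X$.

## 4. Sharpness of the hypotheses

We first show that, among closed convex sets, Theorem 3(1) covers exactly the right domains.

**THEOREM 4.** *Let $X$ be a closed convex set with more than one point. The following are equivalent:*

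(1) *$X$ is not locally compact;*

(2) *the GQVI has a solution whenever $S$, $T$, $K$ and $L$ are as in Theorem 3 and (3.6) holds with dominated test points.*

*If $X$ is locally compact, there is an unsolvable GQVI on $X$ that satisfies every hypothesis of [12, Theorem 2] except the openness of $\Sigma$. In it, $T$ is single-valued and affine, $S(X)$ is a segment, and $L$ is a point.*

*Proof.* Theorem 3(1) shows that (1) implies (2). The converse follows from the last assertion, which we now prove.

Let $X$ be locally compact. We may assume that $0\in X$. Choose $e\in X\setminus\{0\}$, a functional $f\in E^*$ with $\langle f,e\rangle=-1$, and a continuous seminorm $q$ for which $K=\{y\in X\mid q(y)\le1\}$ is compact. Then $X=\bigcup_n(X\cap nK)$ is $\sigma$-compact and regular, hence paracompact.

The set $A=\{y\in X\mid q(y)=1\}$ is compact, possibly empty, and does not contain $0$. Hence there are $f_1,\dots,f_k\in E^*$ such that
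$$\sum_{i=1}^k\langle f_i,b\rangle^2>|\langle f,b\rangle|\qquad\text{for all } b\in A .$$
Put $L=\{0\}$ and
$$T(y)=f+\sum_{i=1}^k\langle f_i,y\rangle f_i,\qquad S(y)=\begin{cases}\{0\},&y\ne0,\\ {[0,e]},&y=0.\end{cases}$$
Then $T$ is continuous, and $S$ is upper semicontinuous with compact convex values. Each $y\in X\setminus K$ has the form $\lambda b$ with $\lambda>1$ and $b\in A$. The test point $x_y=0$ therefore satisfies
$$\langle T(y),y-x_y\rangle=\lambda\langle f,b\rangle+\lambda^2\sum_{i=1}^k\langle f_i,b\rangle^2>0 .$$
The only fixed point of $S$ is $0$, and it is not a solution because $\langle T(0),0-e\rangle=1$. ∎

Combining Theorem 4 with Corollary 1 gives the following.

**COROLLARY 4.** *Let $X$ be a closed bounded convex set with more than one point. The statement of [12, Theorem 2], with paracompactness and the openness of $\Sigma$ deleted, is true on $X$ if and only if $X$ is not compact.*

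Two examples show that the remaining restrictions in Theorem 3(1) cannot simply be omitted.

**EXAMPLE 1** (domination). Let $X=E=\mathbb R\times\ell^2$, $K=L=[-1,0]\times\{0\}$ and $T(a,b)=(a+1,b)$. Put $S(y)=\{0\}\times\ell^2$ for $y\ne0$ and $S(0)=E$. Then $S$ is upper hemicontinuous.

For $y=(a,b)\notin K$ and $r\ge1$, put $l=((1-1/r)a,0)$ and
$$x_y=y+r(l-y)=(0,(1-r)b)\in S(y).$$
Then $\langle T(y),y-x_y\rangle=a(a+1)+r\|b\|^2$. If $a\notin[-1,0]$, take $r=1$. Otherwise $b\ne0$, and we take $r$ large. In both cases $l\in L$, and (3.6) holds with strict inequality.

Hence no point outside $K$ is a solution. The only fixed point of $S$ in $K$ is $0$, and it is not a solution because $S(0)=E$ and $T(0)\ne0$.

**EXAMPLE 2** (the strong topology). Let $X=E=\ell^2$ with its weak topology, and let $e$ be a unit vector. Put $T(y)=y-e$, and define $S$ as in the proof of Theorem 4. Let $K$ be the closed unit ball and $L=\{0\}$. Then $X$ is not locally compact, $T$ is monotone and continuous into the weak\* topology, and (3.6) holds strictly with $x_y=0$. There is no solution, since $\langle T(0),0-e\rangle=1$. The same data with the norm topology show that the compact set $K$ cannot be replaced by a closed bounded set.

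**REMARK.** For test points that are not dominated, Corollary 2 and Example 1 show that the answer depends on the geometry of the unbounded set $X$. We have not characterized the unbounded sets on which the openness of $\Sigma$ can be deleted in that generality.

## References

1. C. D. Aliprantis and R. Tourky, *Cones and Duality*, Amer. Math. Soc., Providence, 2007.
2. A. Bensoussan and J. L. Lions, *Nouvelle formulation de problèmes de contrôle impulsionnel et applications*, C. R. Acad. Sci. Paris **276** (1973), 1189–1192.
3. M. Castellani and M. Giuli, *Existence of quasiequilibria in metric vector spaces*, J. Math. Anal. Appl. **484** (2020), 123751.
4. M. S. R. Chowdhury and K. K. Tan, *Applications of pseudo-monotone operators with some kind of upper semicontinuity in generalized quasi-variational inequalities on non-compact sets*, Proc. Amer. Math. Soc. **126** (1998), 2957–2968.
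5. J. Cotrina, A. Hantoute and A. Svensson, *Coerciveness condition for quasi-equilibrium problems*, arXiv:1901.09116.
6. P. Cubiotti and J. C. Yao, *Discontinuous generalized quasi-variational inequalities with application to fixed points*, Taiwanese J. Math. **15** (2011), 2059–2080.
7. X. P. Ding and K. K. Tan, *Generalized variational inequalities and generalized quasi-variational inequalities*, J. Math. Anal. Appl. **148** (1990), 497–508.
8. C. Kanzow and D. Steck, *Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods*, arXiv:1810.00406.
9. W. K. Kim, *Remark on a generalized quasi-variational inequality*, Proc. Amer. Math. Soc. **103** (1988), 667–668.
10. V. L. Klee, *Some topological properties of convex sets*, Trans. Amer. Math. Soc. **78** (1955), 30–45.
11. H. Kneser, *Sur un théorème fondamental de la théorie des jeux*, C. R. Acad. Sci. Paris **234** (1952), 2418–2420.
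12. S. Kum, *Remarks on variational inequalities and generalized quasi-variational inequalities*, J. Korean Math. Soc. **30** (1993), 433–446.
13. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.
14. J. J. Moré, *Coercivity conditions in nonlinear complementarity problems*, SIAM Rev. **16** (1974), 1–16.
15. S. Park, *Fixed point theory of multifunctions in topological vector spaces*, J. Korean Math. Soc. **29** (1992), 191–208.
16. M. H. Shih and K. K. Tan, *Generalized quasi-variational inequalities in locally convex topological vector spaces*, J. Math. Anal. Appl. **108** (1985), 333–343.
17. G. Tian and J. Zhou, *Quasi-variational inequalities with non-compact sets*, J. Math. Anal. Appl. **160** (1991), 583–595.
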